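# A Short Proof of the Uniform Law of Large Numbers in the Stationary Ergodic Case

Claude

*Autonomous unpublished manuscript*

A short proof is given of the Peskir–Weber characterization of the uniform law of large numbers. The hypotheses are the original ones: a stationary ergodic sequence which is perfect as a map into its path space, and an arbitrarily indexed family of measurable functions with an integrable envelope. Under them, eventual total boundedness in mean is equivalent to uniform convergence almost surely, in mean and in probability, each in the outer sense. The proof rests on one elementary covering inequality, known from proofs of Birkhoff's theorem, and needs neither subadditive ergodic theory nor a maximal inequality. The characterizations by eventual tightness and by totally bounded pseudo-metrics are deduced as well.

*AMS subject classifications.* Primary 60F15, 37A30. Secondary 60B12, 60G10.
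*Key words and phrases:* Stationary, ergodic, uniform law of large numbers, covering inequality, eventual total boundedness, perfect map.

## 1. Introduction

Consider a stationary ergodic sequence $\xi=\{\xi_j\mid j\ge1\}$ on a probability space $(\Omega,\mathcal F,P)$, with state space $(S,\mathcal A)$ and marginal law $\pi$. Given a non-empty set $T$ and a map $f:S\times T\to\mathbf R$, write $M(t)=\int f(s,t)\,\pi(ds)$. The uniform law of large numbers is the assertion that

$$\sup_{t\in T}\Big|\frac1n\sum_{j=1}^n f(\xi_j,t)-M(t)\Big|\to0 .\tag{1.1}$$

Suppose that each $f(\cdot,t)$ is $\pi$-measurable, that $f$ has an integrable envelope, and that $\xi$ is perfect. Extending work of Hoffmann-Jørgensen [4] on the independent case, Peskir and Weber [9] showed that the outer almost sure, mean and in-probability forms of (1.1) are then all equivalent to *eventual total boundedness in mean*. They also gave equivalent conditions in terms of tightness and of pseudo-metrics. We prove all these equivalences under the same hypotheses. For a survey of related results see [1].

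The difficulty is to obtain almost sure convergence from information about a single sample size. We know of three earlier routes.

- In [9] the sum is cut along a fixed grid of blocks, the ergodic theorem is applied to upper envelopes along a power of the shift, and a limit superior is shown to be invariant.
- In [10] the same authors use a uniform version of the maximal ergodic lemma.
- The shortest route follows Steele [11], who applied Kingman's theorem [8] to empirical discrepancies. In the present setting one checks that the upper envelopes of the suprema form a subadditive process. One then needs at least the upper bound in Kingman's theorem, whose usual proof adds a blocking argument to Birkhoff's theorem.

Each route starts from a bound on the *mean* of a supremum, so a hypothesis in probability must first be converted into one in mean.

Here we start from the bound in probability. It gives a small set of sequences outside which a block of some length $d$ has small oscillation. We move along the orbit, advancing by one step from points of that set and by $d$ steps from all other points. The oscillation is thereby bounded by ordinary ergodic averages of the envelope of $f$, and almost sure and mean convergence are read off together. No ergodic theorem is ever applied to a supremum. Moreover, this step leads from the weakest condition in [9] to the strongest conclusions, so the other equivalences take a few lines each.

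The covering device is not new. It comes from Kamae [5] and Katznelson and Weiss [6]. Close variants are used by Keane and Petersen [7] and in Steele's proof [12] of Kingman's theorem. The passage from finitely many cells to all of $T$ is the Blum–DeHardt argument [2], [3], also used in [4] and [9]. Our contribution is the observation that the *additive* covering inequality suffices when its exceptional set is taken directly from the hypothesis. Birkhoff's theorem follows from the same inequality. We include that deduction, so that only basic measure theory is assumed.

## 2. Preliminary facts

Let $X=S^{\mathbf N}$ carry the $\sigma$-algebra $\mathcal A^{\mathbf N}$ and the law $\mu$ of $\xi$. By assumption the shift $\theta(x_1,x_2,\dots)=(x_2,x_3,\dots)$ preserves $\mu$ and is ergodic. For $g:X\to\mathbf R$ put

$$S_ng=\sum_{j=0}^{n-1}g\circ\theta^j,\qquad A_ng=\frac1nS_ng,\qquad S_0g=0 .$$

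Measurability with respect to a measure refers to its completion.

We write $P^*$ for outer probability, $E^*$ for the upper $P$-integral, and $\zeta^*$ for the a.s. least measurable majorant of a function $\zeta$ on $\Omega$. For $\zeta_n\ge0$ we say that $\zeta_n\to0$

- $(a.s.)^*$, if $\zeta_n^*\to0$ a.s.;
- $(L^1)^*$, if $E^*\zeta_n\to0$;
- $(P^*)$, if $P^*\{\zeta_n>\epsilon\}\to0$ for every $\epsilon>0$.

The upper integral is monotone and subadditive, and satisfies Markov's inequality. Each of the first two modes of convergence implies the third.

The map $\xi:\Omega\to X$ is *perfect* if for every $\Omega_0\in\mathcal F$ there is $H\in\mathcal A^{\mathbf N}$ with $H\subset\xi(\Omega_0)$ and $P(\Omega_0\setminus\xi^{-1}(H))=0$. We need the following three facts.

**(2.1)** *(Exceptional sets) If $\xi$ is perfect, $N\subset X$ and $P^*\{\xi\in N\}<\delta$, then $N$ is contained in a set $B\in\mathcal A^{\mathbf N}$ with $\mu(B)<\delta$.*

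**Proof.** Choose $\Omega_0\in\mathcal F$ disjoint from $\{\xi\in N\}$ with $P(\Omega_0)>1-\delta$. The corresponding set $H$ is disjoint from $N$, and $\mu(H)\ge P(\Omega_0)$. Take $B=X\setminus H$. □

**(2.2)** *(The covering inequality) Let $g,G:X\to\mathbf R$ satisfy $|g|\le G$, and let $B\subset X$, $c\ge0$ and $d\ge1$. Suppose that for every $x\notin B$ there is $k\in\{1,\dots,d\}$ with $S_kg(x)\le kc$. Then for all $n\ge d$, everywhere on $X$,*

$$S_ng\le nc+S_n(G1_B)+(S_nG-S_{n-d}G).$$

**Proof.** Fix $x$ and start at $j=0$. As long as $j\le n-d$, proceed as follows.

- If $\theta^jx\in B$, remove the term with index $j$ from the sum $S_ng(x)$ and move to $j+1$. This term is at most $(G1_B)(\theta^jx)$.
- If $\theta^jx\notin B$, take the $k$ belonging to $\theta^jx$, remove the terms with indices $j,\dots,j+k-1$, and move to $j+k$. These terms add up to at most $kc$.

Steps of the first kind contribute at most $S_n(G1_B)(x)$, and steps of the second kind at most $nc$. The remaining indices exceed $n-d$, so their terms contribute at most $S_nG(x)-S_{n-d}G(x)$. □

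**(2.3)** *(Birkhoff's theorem) If $h\in L^1(\mu)$, then $A_nh\to\int h\,d\mu$ almost surely and in mean.*

**Proof.** Changes on null sets do not matter, so we may work with finite $\mathcal A^{\mathbf N}$-measurable functions. Let $g$ be integrable with $\int g\,d\mu>0$. We claim that the invariant set $\{\liminf A_ng<0\}$ is null. Otherwise it has full measure, and the sets $B_d=\{S_1g>0,\dots,S_dg>0\}$ decrease to a null set. Integrating (2.2) with $c=0$, $G=|g|$ and $B=B_d$ gives

$$\int g\,d\mu\le\int_{B_d}|g|\,d\mu+\frac dn\int|g|\,d\mu .$$

Letting $n\to\infty$ and then $d\to\infty$ yields a contradiction.

Applying the claim to $g=\eta\pm(h-\int h\,d\mu)$ for rational $\eta>0$ gives almost sure convergence. Mean convergence follows from Scheffé's lemma applied to $A_n(h^+)$ and $A_n(h^-)$. □

## 3. The uniform law in the stationary ergodic case

*Throughout this section $\xi$ is stationary and ergodic, each $f(\cdot,t)$ is $\pi$-measurable, and $\int^*\sup_{t\in T}|f(s,t)|\,\pi(ds)<\infty$.* Perfectness is assumed only where stated.

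Choose a measurable $\pi$-integrable function $F_0\ge\sup_t|f(\cdot,t)|$. On the null set where $F_0$ is infinite, redefine $f$ and $F_0$ to be zero. This affects none of the conditions below. For $x\in X$ put $f_t(x)=f(x_1,t)$ and $F(x)=F_0(x_1)$. Then $|f_t|\le F$, and $|M(t)|\le m:=\int F\,d\mu$. For non-empty $C\subset T$ define

$$D_n=\sup_{t\in T}|A_nf_t-M(t)|,\qquad W_n(C)=\sup_{t,u\in C}|A_n(f_t-f_u)| .$$

Under $P^*$, $E^*$ or $(\cdot)^*$, a function on $X$ is understood to be composed with $\xi$. Thus $D_n$ represents the left side of (1.1).

Let $\Gamma(T)$ be the family of finite covers of $T$ by non-empty subsets. The map $f$ is *eventually totally bounded in mean* if

$$\forall\epsilon>0\quad\exists\gamma\in\Gamma(T)\quad\forall C\in\gamma:\qquad\inf_{n\ge1}E^*W_n(C)<\epsilon .\tag{3.1}$$

Using (3.1) with $\epsilon^2$ and applying Markov's inequality, we obtain

$$\forall\epsilon>0\quad\exists\gamma\in\Gamma(T)\quad\forall C\in\gamma:\qquad\inf_{n\ge1}P^*\{W_n(C)>\epsilon\}<\epsilon .\tag{3.2}$$

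We begin with sufficiency, which is the main step.

**Theorem 1.**

*Let $\xi$ be perfect. If (3.2) holds, and in particular if $f$ is eventually totally bounded in mean, then $D_n\to0$ both $(a.s.)^*$ and $(L^1)^*$.*

**Proof.** Given $\epsilon>0$, choose $0<\delta\le\epsilon$ so that $\mu(B)<\delta$ implies $\int_BF\,d\mu\le\epsilon$. Let $\gamma$ be the cover that (3.2) provides for $\delta$, and fix $C\in\gamma$. By (2.1) there are $d\ge1$ and a measurable set $B$ with $\mu(B)<\delta$ such that $W_d(C)\le\epsilon$ outside $B$.

For $t,u\in C$ apply (2.2) with $g=f_t-f_u$, $G=2F$, $c=\epsilon$ and $k=d$. The resulting bound is the same for all ordered pairs $(t,u)$, so for $n\ge d$

$$W_n(C)\le Z_n:=\epsilon+2A_n(F1_B)+\frac2n(S_nF-S_{n-d}F).$$

By (2.3), $Z_n$ converges almost surely and in mean to $\epsilon+2\int_BF\,d\mu\le3\epsilon$. Since $M(t)-M(u)=\int A_n(f_t-f_u)\,d\mu$ for every $n$, it follows that $|M(t)-M(u)|\le3\epsilon$ for $t,u\in C$. Fixing one point $u\in C$, we get

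$$\sup_{t\in C}|A_nf_t-M(t)|\le Z_n+|A_nf_u-M(u)|+3\epsilon .$$

The right side is $\mu$-measurable, and by (2.3) it converges almost surely and in mean to a constant not exceeding $6\epsilon$. The same is then true of the maximum $Y_n$ of these right sides over the finitely many $C\in\gamma$. For all large $n$ we have $D_n\le Y_n$ everywhere on $X$. Since $\xi$ has law $\mu$, we conclude that

$$\limsup_{n\to\infty}D_n^*\le6\epsilon\quad P\text{-a.s.},\qquad\limsup_{n\to\infty}E^*D_n\le6\epsilon .$$

Now let $\epsilon\downarrow0$ along a sequence. □

**Remark 2.**

(a) Perfectness served only to find $B$. If the functions $W_n(C)$ are $\mu$-measurable, one can take $B=\{W_d(C)>\delta\}$ and omit that hypothesis. This recovers Remark 3 of [9].

(b) Only the ergodicity of $\theta$ was used. Relation (6) in the proof of Proposition 2 of [9] treats the sequence of blocks of length $d$ as ergodic, which it need not be. For a uniformly random shift of the periodic sequence $1,1,-1,-1,\dots$, the function $|x_1+x_2|$ is a.s. $\theta^2$-invariant but not constant. That step can be repaired with conditional expectations. In the proof above the issue does not arise.

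For the converse and all later results we use the triangle inequality

$$|A_n(f_t-f_u)|\le2D_n+|M(t)-M(u)| .\tag{3.3}$$

For $\eta>0$ let $\gamma_\eta$ be the partition of $T$ according to the value of $\lfloor M(t)/\eta\rfloor$. It is finite because $M$ is bounded, and (3.3) gives

$$\max_{C\in\gamma_\eta}W_n(C)\le2D_n+\eta .\tag{3.4}$$

**Theorem 3.**

*If $D_n\to0$ $(P^*)$, then $\limsup_nE^*\max_{C\in\gamma_\eta}W_n(C)\le\eta$ for every $\eta>0$. In particular, $f$ is eventually totally bounded in mean.*

**Proof.** We have $D_n\le A_nF+m\le2m+|A_nF-m|$. Hence for every $\epsilon>0$

$$E^*D_n\le\epsilon+2m\,P^*\{D_n>\epsilon\}+\int|A_nF-m|\,d\mu .$$

By (2.3) it follows that $E^*D_n\to0$. Now apply (3.4). □

Together these give the main theorem of [9], stated there as Corollary 5.

**Corollary 4.**

*If $\xi$ is perfect, the following statements are equivalent:*

(i) $D_n\to0$ $(a.s.)^*$;

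(ii) $D_n\to0$ $(L^1)^*$;

(iii) $D_n\to0$ $(P^*)$;

(iv) *$f$ is eventually totally bounded in mean.*

**Proof.** By Theorem 1, (iv) implies (i) and (ii). Each of these implies (iii), which implies (iv) by Theorem 3. □

To add a condition to this list, it is enough to check that it follows from (i)–(iv) and implies (3.2). We do this first for the conditions in Proposition 6 and Theorem 9 of [9].

**Proposition 5.**

*If $\xi$ is perfect, each of the following is equivalent to (i)–(iv):*

(a) $\inf_nE^*D_n=0$;

(b) *$\inf_nP^*\{D_n>\epsilon\}<\epsilon$ for every $\epsilon>0$;*

(c) *any one of the eight conditions obtained from (3.1) or (3.2) by optionally replacing $\inf_n$ with $\limsup_n$, and optionally replacing $W_n(C)$ with $\max_{C'\in\gamma}W_n(C')$.*

**Proof.** Clearly (ii) implies (a), and (a) implies (b) by Markov's inequality. From (b) and (3.4), both used at the level $\epsilon/3$, we get (3.2).

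Theorem 3 derives from (iii) the condition in (c) that has $\limsup$, $E^*$ and the maximum. By monotonicity and Markov's inequality, this condition implies all eight, and each of the eight implies (3.2). □

We turn to Theorem 7 and Corollary 8 of [9]. Let $B(T)$ be the space of bounded real functions on $T$ with the supremum norm. Define $\zeta_n:\Omega\to B(T)$ by $\zeta_n(t)=(A_nf_t)(\xi)$.

The sequence $\zeta_n$ *converges weakly to $M$* if the upper and lower integrals of $\Phi(\zeta_n)$ tend to $\Phi(M)$ for every bounded continuous $\Phi:B(T)\to\mathbf R$. It is *eventually tight* if for every $\eta>0$ there is a compact $K\subset B(T)$ such that $\limsup_nE^*\Phi(\zeta_n)\le\eta$ for all continuous $\Phi$ with $0\le\Phi\le1_{B(T)\setminus K}$.

**Theorem 6.**

*If $\xi$ is perfect, each of the following is equivalent to (i)–(iv):*

(a) *$\zeta_n$ converges weakly to $M$;*

(b) *$\zeta_n$ is eventually tight.*

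**Proof.** Statement (iii) implies (a), because $\Phi$ is bounded and continuous at $M$. Statement (a) implies (b) with $K=\{M\}$.

Assume (b). Given $\epsilon>0$, take $K$ for $\eta=\epsilon/5$. We may suppose that $K$ is non-empty. The choice $\Phi=\min\{1,\operatorname{dist}(\cdot,K)/\eta\}$ shows that $P^*\{\operatorname{dist}(\zeta_n,K)\ge\eta\}<\epsilon$ for large $n$.

Let $\varphi_1,\dots,\varphi_p$ be an $\eta$-net of $K$. Partition $T$ into finitely many cells according to the values $\lfloor\varphi_i(t)/\eta\rfloor$, $1\le i\le p$. If $\operatorname{dist}(\zeta_n,K)<\eta$, then $\zeta_n$ is within $2\eta$ of some $\varphi_i$, so $W_n(C)\le5\eta=\epsilon$ for every cell $C$. Thus (3.2) holds. □

It remains to treat Theorem 10 of [9]. A pseudo-metric $\rho$ on $T$ is *totally bounded* if for each $r>0$ finitely many open balls of radius $r$ cover $T$. It is an *ultra-pseudo-metric* if $\rho(t,u)\le\max\{\rho(t,v),\rho(v,u)\}$ for all $t,u,v$. Put

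$$V_n(\rho,r,u)=\sup_{t:\,\rho(t,u)<r}|A_n(f_t-f_u)|,\qquad V_n(\rho,r)=\sup_{u\in T}V_n(\rho,r,u).$$

**Theorem 7.**

*If $\xi$ is perfect, each of the following is equivalent to (i)–(iv):*

(a) *some totally bounded ultra-pseudo-metric $\rho$ satisfies $\lim_{r\downarrow0}\limsup_nE^*V_n(\rho,r)=0$;*

(b) *condition (a) holds with $\inf_n$ in place of $\limsup_n$;*

(c) *for every $\epsilon>0$ there are a totally bounded pseudo-metric $\rho$ and $r>0$ such that $\limsup_nP^*\{V_n(\rho,r,u)>\epsilon\}<\epsilon$ for all $u\in T$;*

(d) *condition (c) holds with $\inf_n$ in place of $\limsup_n$.*

*Moreover, (a) and (b) are satisfied by the same ultra-pseudo-metrics.*

**Proof.** Put $\rho(t,u)=0$ if $M(t)=M(u)$. Otherwise put $\rho(t,u)=2^{-k}$, where $k\ge0$ is the least integer with $\lfloor2^kM(t)\rfloor\ne\lfloor2^kM(u)\rfloor$. This is an ultra-pseudo-metric, and it is totally bounded because $M$ is bounded. If $\rho(t,u)<1$, then $|M(t)-M(u)|\le2\rho(t,u)$. So (3.3) gives $V_n(\rho,r)\le2D_n+2r$ for $r\le1$, and (ii) implies (a).

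By monotonicity and Markov's inequality, (a) implies (b) and (c), and each of these implies (d). Under (d), cover $T$ by finitely many open balls of radius $r$. A ball $C$ with centre $u$ satisfies $W_n(C)\le2V_n(\rho,r,u)$, which gives (3.2) at the level $2\epsilon$.

Finally, let $\rho$ satisfy (b), so that (ii) holds, and put $\beta(r)=\inf_nE^*V_n(\rho,r)$. Integrating $A_n(f_t-f_u)$ shows that $|M(t)-M(u)|\le\beta(r)$ whenever $\rho(t,u)<r$. By (3.3) and (ii), $\limsup_nE^*V_n(\rho,r)\le\beta(r)$. Hence $\rho$ satisfies (a). □
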